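# Sharp Limits of Softmax Attention in Gaussian Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention-weighted principal component analysis (PCA) estimates a factor model after reweighting the dates and units of a panel. Its inferential theory requires a cross-sectional operator whose effective rank is proportional to its dimension. We determine how far softmax attention falls short of this requirement. For arbitrary queries and keys, the participation ratio of a softmax matrix is at most the total sensitivity of its keys. For $n$ weakly dependent, nondegenerate Gaussian keys of fixed dimension $d$, the largest participation ratio over all queries and temperatures has exact order $(\log n)^{d/2}$.

We then study temporal attention in a Gaussian panel with $k$ strong factors, i.i.d. errors, a fixed well-conditioned cross-sectional operator, and $T=O(N)$. Any selective head that retains the signal and has a frozen key projection of fixed dimension loses the classical rate. For parameter-free self-attention at a fixed normalized inverse temperature $b$, the squared loading error is $O_P(1/T)$ if and only if $b<1$. Under the usual $1/\sqrt N$ scaling of the scores, it has exact order $(\log T)^{-(k+1)/2}$.

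*Keywords:* Effective rank, Factor models, Lower bounds, Self-attention

## 1 Introduction

PCA succeeds on large panels because it averages idiosyncratic noise over many dates and many units. Reweighting the panel can direct this average toward informative observations, provided that enough observations remain. Brini and Seregina (2026) build on this idea by applying PCA to $BZA_z$, where $Z$ is the panel and $B$ and $A_z$ are rescaled attention maps. They prove consistency and asymptotic normality for operators that are independent of the panel and not too concentrated.

The softmax operators in their simulations violate the second condition. The learned weights settle on a few hub variables and confidence intervals undercover, yet the estimation error still appears to fall at the classical rate. This leaves two questions. Could a differently trained or differently scaled head satisfy the condition? And does the classical rate extend to softmax weights computed from the panel itself, a case their theory excludes?

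We answer both questions under Gaussian designs. First, we bound the effective rank of every softmax matrix by a quantity that depends only on its keys. For weakly dependent Gaussian keys of fixed dimension $d$, the bound has order $(\log n)^{d/2}$, and this order is attained. No choice of queries, temperature, or scale therefore satisfies their condition.

Second, we bound the estimation error itself, for temporal attention with strong factors, i.i.d. errors, a fixed cross-sectional operator, and $T=O(N)$. A frozen head that retains the signal and reads about $\ell$ dates per row leaves PCA with an effective sample size of at most $\ell$ times a power of $\log T$. Third, in the same setting, we find the temperature at which parameter-free self-attention loses the classical rate, and its exact logarithmic rate under the standard scaling.

These results relate to three literatures. The first is inference in large factor models. The results of Bai (2003), the Target PCA of Duan, Pelger and Xiong (2024), and the theory of Brini and Seregina (2026) give sufficient conditions for fixed weights. We add lower bounds for weights produced by a softmax rule.

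The second concerns the rank of attention. Veličković et al. (2024) show that bounded scores force attention to disperse. Sui, Zhang and Tang (2026) bound its approximation rank in terms of the dimension and size of the scores, and Li and Yao (2026) study effective ranks under isotropic score geometry. Our bound places no restriction on the size of the scores. The quantity it uses is the Shtarkov (1987) sum of an exponential family, known in the coreset literature as total sensitivity (Langberg and Schulman, 2010). Chen et al. (2026) use it to compress attention, and arXiv:2612.41648 gives harmonic bounds of this type for scalar keys. To our knowledge, its link to effective rank and its order for Gaussian keys are new.

The third is the long-context behavior of Gaussian attention, which goes back to the random energy model (Derrida, 1981). Bohbot et al. (2025) bound the convergence of averaged attention outputs. The closest work is Yang (2026), which considers i.i.d. tokens of fixed dimension. For values independent of the scores, it shows that the squared mean output has exponent $\min\{1,2/(1+b^2)\}$ at score norm $b$, and order $(\log n)^{-(r-1)/2}$ for large scores of rank $r$. That exponent reappears in our Theorem 4(b), and our proof of Theorem 4(c) counts extreme keys in the same way. Our object is an estimated eigenspace, our tokens have growing dimension and serial dependence, and our weights depend on the errors they average. Theorems 1–3, which cover arbitrary queries, have no counterpart there.

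Section 2 sets up the model, Section 3 states the results, and Section 4 concludes. The Supplemental Appendix contains the formal assumptions and all proofs.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_{\mathrm{op}}$, and $\|\cdot\|_F$ for the Euclidean, spectral, and Frobenius norms, and $\sigma_k(\cdot)$ for the $k$-th largest singular value. The positive constants $c$ and $C$ do not depend on the sample size and may change between expressions. The relation $\asymp$ means equality up to such constants, and $Y\asymp_P y$ means that $Y/y$ and $y/Y$ are both $O_P(1)$. We abbreviate "with probability approaching one" as w.p.a.1.

## 2 Methodology

### 2.1 Model setup

The target and auxiliary series form a single $T\times N$ panel
$$Z=F\Lambda^\top+e,$$
with $k$ factors $F_t$, loadings $\Lambda\in\mathbb R^{N\times k}$, and idiosyncratic errors $e$. The attended panel $BZA_z$ has loadings $\Lambda^{(A)}=A_z^\top\Lambda$. The estimator $\widehat\Lambda$ is $\sqrt N$ times the matrix of its $k$ leading right singular vectors. We measure its error by
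$$\mathcal L=\min_{H\in\mathbb R^{k\times k}}\frac1N\sum_{i=1}^N\|\widehat\Lambda_i-H\Lambda_i^{(A)}\|^2=\tfrac12\|\widehat P-P\|_F^2,$$
where $\widehat P$ and $P$ project onto the column spaces of $\widehat\Lambda$ and $\Lambda^{(A)}$. A lower bound on $\mathcal L$ thus holds for every rotation.

Brini and Seregina (2026) assume $\|B\|_{\mathrm{op}}=O(1)$ as part of their Assumption A.1. Their Assumption A.7 is
$$\|A_z\|_{\mathrm{op}}=O(1),\qquad \|A_z\|_F^2/N\to c_A\in(0,\infty).\tag{2.1}$$
Their Theorem 1 gives $\mathcal L=O_P(\bar\alpha)=O_P(1/T+1/N)$, where
$$\bar\alpha=\frac{\|A_z\|_F^2}{NT}+\frac{\|A_z^\top A_z\|_F^2}{N^2}\,\frac{\|B\|_F^4}{T^2}+\frac{\|B\|_F^2}{NT}.$$
Their limit distributions also require $\sqrt T\bar\alpha\to0$ and $\|A_z\|_F\,\bar\alpha\to0$.

### 2.2 Attention heads and effective rank

Given keys $x_1,\dots,x_n\in\mathbb R^d$, a query $\theta\in\mathbb R^d$ produces the weights
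$$p_\theta(s)=\frac{\exp(\theta^\top x_s)}{\sum_{r=1}^n\exp(\theta^\top x_r)}.$$
A *head* is a matrix $S$ with rows $p_{\theta_1},p_{\theta_2},\dots$, the temperature being absorbed into the queries. Temporal attention has $n=T$, and cross-sectional attention has $n=N$. Like Brini and Seregina, we measure effective rank by the participation ratio
$$\mathrm{PR}(S)=\frac{\|S\|_F^4}{\|SS^\top\|_F^2}\ \ge\ \frac{\|S\|_F^2}{\|S\|_{\mathrm{op}}^2}.\tag{2.2}$$
It is invariant to scaling and transposition, and (2.1) implies $\mathrm{PR}(A_z)\asymp N$. The *sensitivity* of key $s$ and the *total sensitivity* are
$$\bar p(s)=\sup_{\theta}p_\theta(s),\qquad \kappa=\sum_{s=1}^n\bar p(s).$$

## 3 Limits of the inferential theory

### 3.1 Assumptions

Supplemental Appendix A states Assumptions C.1–C.4. Assumption C.1 asks for Gaussian keys of fixed dimension, with a common marginal law and summable serial correlations. Assumptions C.2–C.3 describe a panel with weakly dependent Gaussian factors, strong loadings, and i.i.d. Gaussian errors. They include the Gaussian VAR(1) design that Brini and Seregina use to check their theory. Assumption C.4 requires $T=O(N)$ and a fixed, well-conditioned $A_z$, such as the identity or Target PCA weights bounded away from zero and infinity.

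Under C.2–C.3, the temporal keys $W^\top Z_t$ satisfy C.1 for every *frozen* projection $W\in\mathbb R^{N\times d}$, meaning one that is deterministic or independent of the panel. Now suppose the loadings are i.i.d. Gaussian within the target block and within the auxiliary block. Conditionally on $F$, frozen cross-sectional keys then satisfy C.1 in each block.

### 3.2 Effective rank

The first result is deterministic.

**Theorem 1 (Effective rank and total sensitivity).** *For every set of keys and every finite collection of queries,* $\mathrm{PR}(S)\le\kappa$.

The constant cannot be improved. When the keys are distinct points on a sphere, $\kappa=n$ and $S$ can approach the identity. Keys that fill a region of space behave differently.

**Theorem 2 (Largest effective rank under random keys).** *Let $d$ be fixed and $n\to\infty$.*

*(a) Under C.1, $\kappa=O_P\big((\log n)^{d/2}\big)$.*

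*(b) Under C.1 with a nonsingular key covariance, there are $n$ deterministic queries for which $\mathrm{PR}(S)\ge c(\log n)^{d/2}$ w.p.a.1.*

*(c) If the keys are i.i.d. from any fixed law with a density, then $\kappa=o_P(n)$.*

Parts (a) and (b) show that the maximum of $\mathrm{PR}$ over all queries has exact order $(\log n)^{d/2}$. Hard attention does not reach this order. It selects only vertices of the convex hull of the keys, and for i.i.d. Gaussian keys their expected number has order $(\log n)^{(d-1)/2}$ (Raynaud, 1970). The construction in (b) uses queries of intermediate size.

**Corollary 1 (Failure of attention regularity).** *Suppose the keys of each head split into a bounded number of blocks that satisfy C.1. The queries may depend on the data in any way.*

*(a) Let $A_z$ be a multiple of $S$ or $S^\top$ with $\|A_z\|_F^2\asymp N$. Then $N/\|A_z\|_{\mathrm{op}}^2=O_P((\log N)^{d/2})$, so (2.1) fails. If also $\|B\|_F^2\asymp T$, then $1/\bar\alpha=O_P((\log N)^{d/2})$, so $\|A_z\|_F\,\bar\alpha\to\infty$ in probability.*

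*(b) Let $O=c_0I_n+\sum_jc_jS_j$ combine a bounded number of $n\times n$ heads with nonnegative coefficients. If $\|O\|_{\mathrm{op}}=O(1)$, then $\|O-c_0I_n\|_F^2=O_P((\log n)^{d/2})$.*

Concentration therefore need not come from training. By (b), a residual connection can restore (2.1) only by making attention a vanishing share of the operator's squared norm. This statement does not cover the singular-value clipping that Brini and Seregina also use.

**Remark 1 (Wide heads).** Suppose the scores equal $\theta_t^\top F_s$ plus terms bounded by $\eta$ in absolute value. Each weight is then within a factor $e^{2\eta}$ of the corresponding weight for the keys $F_s$, so $\mathrm{PR}$ changes by a factor of at most $e^{16\eta}$. Under C.2 and bounded $\eta$, we obtain $\mathrm{PR}(S)=O_P((\log T)^{k/2})$ for a head of any width, even one trained on the same sample.

### 3.3 Convergence rates

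Corollary 1 shows that sufficient conditions fail. We now bound the error itself. In this subsection $B$ is a positive multiple of a temporal head $S$. The multiple does not affect $\mathcal L$, and the classical rate is $1/T$.

**Theorem 3 (Lower bound for selective heads).** *Assume C.2–C.4. Let $S$ have keys $W^\top Z_s$, with $W$ frozen and $d$ fixed, and arbitrary data-dependent queries. Suppose that $\|SF\|_F^2\ge c_0T$ w.p.a.1 for some $c_0>0$. Suppose also that*
$$\frac1T\sum_{t,s}S_{ts}\mathbf 1\{S_{ts}<1/\ell\}=o_P(1/\log T)$$
*for a sequence $\ell\ge1$ with $\ell(\log T)^{d/2+2}=o(T)$. Then*
$$1/\mathcal L=O_P\big(\ell\,(\log T)^{d/2+1}\big).$$

The first condition says that the head retains the signal. The second says that nearly all the weight of a typical row lies on at most $\ell$ dates. A fixed moving average also reads $\ell$ dates per row, but its rows together use the whole sample. The rows of a softmax head must share a set of at most $\ell\kappa$ dates.

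We next consider the parameter-free head, whose queries and keys both equal $Z$:
$$S=\operatorname{softmax}\big(b\,ZZ^\top/\|\Lambda\|_{\mathrm{op}}^2\big).\tag{3.1}$$
The standard choice $\operatorname{softmax}(ZZ^\top/\sqrt N)$ corresponds to $b\asymp\sqrt N$.

**Theorem 4 (Rates under parameter-free self-attention).** *Assume C.2–C.4 and let $S$ be given by (3.1).*

*(a) For fixed $0<b<1$, $\mathcal L=O_P(1/T)$.*

*(b) For fixed $b\ge1$, w.p.a.1,*
$$c\,T^{-2/(1+b^2)}\le\mathcal L\le C(\log T)^{k+2}\,T^{-2/(1+b^2)}.$$
*At $b=1$ the lower bound improves to $c(\log T)^{3/2}/T$.*

*(c) For any sequence $b\ge(\log T)^2$, and in particular under the standard scaling,*
$$\mathcal L\asymp_P(\log T)^{-(k+1)/2}.$$

Among fixed temperatures, the classical rate thus extends to noise-dependent weights exactly when $b<1$. In regime (c), attention selects on the order of $(\log T)^{(k-1)/2}$ dates with extreme factor values. Each carries a squared signal of order $\log T$, and the product of these two numbers is the effective sample size. Increasing $N$ does not help.

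**Remark 2 (Common component).** Let $\chi=SF\Lambda^{(A)\top}$ and $\widehat\chi=SZA_z\widehat P$. In regimes (b) and (c), the relative error $\|\widehat\chi-\chi\|_F^2/\|\chi\|_F^2$ has the same order as $\mathcal L$. This is the main measure in the consistency experiment of Brini and Seregina. That experiment applies softmax weights along both axes at once, a case Theorem 4 does not cover.

## 4 Conclusions and discussion

With weakly dependent Gaussian keys of fixed dimension, the best possible effective rank of a softmax head is a power of $\log n$. The existing inferential theory cannot be applied to such a cross-sectional head by retraining or rescaling it. For temporal attention in a Gaussian factor panel, the cost appears in the estimator, whose rate is logarithmic under standard parameter-free attention. Dividing the scores by a fixed multiple of $\|\Lambda\|_{\mathrm{op}}^2$, greater than one, restores the classical rate.

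The results are asymptotic, and Theorem 2 is informative only when $d$ is small relative to $\log n$. Normalized keys and positional encodings fall outside C.1, although Theorem 1 still applies to them. We have not determined the rate for diverging $b$ below $(\log T)^2$, or when both operators are computed from the panel.

## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71, 135–171.

Bohbot, L., C. Letrouit, G. Peyré and F.-X. Vialard (2025). Token sample complexity of attention. arXiv:2512.10656.

Brini, A. and E. Seregina (2026). A nonlinear target-factor model with attention mechanism for mixed-frequency data. arXiv:2601.16274.

Chen, J. Y., Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova and B. Prokhorov (2026). Attention under bounded key–query similarity: Space complexity and Transformer anisotropy. arXiv:2610.35020.

*The convex hull of scalar softmax attention.* arXiv:2612.41648.

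Davis, C. and W. M. Kahan (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis* 7, 1–46.

Derrida, B. (1981). Random-energy model: An exactly solvable model of disordered systems. *Physical Review B* 24, 2613–2626.

Duan, J., M. Pelger and R. Xiong (2024). Target PCA: Transfer learning large dimensional panel data. *Journal of Econometrics* 244.

Kolmogorov, A. N. and Yu. A. Rozanov (1960). On strong mixing conditions for stationary Gaussian processes. *Theory of Probability and Its Applications* 5, 204–208.

Langberg, M. and L. J. Schulman (2010). Universal ε-approximators for integrals. *Proceedings of SODA*, 598–607.

Li, M. and J. Yao (2026). Spectral degeneration of self-attention under isotropic score geometry. arXiv:2611.02778.

Raskutti, G., M. J. Wainwright and B. Yu (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research* 11, 2241–2259.

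Raynaud, H. (1970). Sur l'enveloppe convexe des nuages de points aléatoires dans $\mathbb R^n$. I. *Journal of Applied Probability* 7, 35–48.

Shtarkov, Yu. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission* 23, 175–186.

Sui, Y., J. Zhang and Y. Tang (2026). Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150.

Veličković, P., C. Perivolaropoulos, F. Barbero and R. Pascanu (2024). Softmax is not enough (for sharp size generalisation). arXiv:2410.01104.

Yang, N. (2026). Gaussian self-attention at long contexts: Sharp rates, score rank, and causal masks. arXiv:2611.40895.

---

# Supplemental Appendix

## A Assumptions

**C.1 (Keys)** The vectors $x_1,\dots,x_n\in\mathbb R^d$ are jointly Gaussian with a common marginal law, which may depend on $n$. Their largest canonical correlations $\rho_{sr}$ satisfy $\max_s\sum_r\rho_{sr}\le\varrho$. The numbers $d$ and $\varrho$ are fixed.

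**C.2 (Factors)** The vectors $F_1,\dots,F_T$ satisfy C.1 with marginal law $\mathcal N(0,I_k)$.

**C.3 (Loadings and errors)** $\Lambda$ is deterministic, and the eigenvalues of $\Lambda^\top\Lambda/N$ lie in $[c,C]$. The errors are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma>0$ fixed, and independent of $F$.

**C.4 (Cross-sectional operator and growth)** $A_z$ is deterministic with singular values in $[c,C]$. Moreover, $T\to\infty$ and $T\le CN$.

For $t\ne s$, C.2–C.3 give $\operatorname{Cov}(v^\top Z_t,w^\top Z_s)=v^\top\Lambda\,\mathbb E[F_tF_s^\top]\Lambda^\top w$. The canonical correlations of $W^\top Z_t$ are therefore at most those of $F_t$, so frozen temporal keys satisfy C.1.

## B Proofs

For jointly Gaussian vectors, the maximal correlation between square-integrable functions equals the largest canonical correlation (Kolmogorov and Rozanov, 1960). Hence C.1 implies
$$\operatorname{Var}\Big(\sum_sf(x_s)\Big)\le\varrho\,n\,\mathbb Ef(x_1)^2.\tag{B.1}$$
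An invertible affine map of the keys only relabels the queries. Under C.1 we may therefore take $x_s\sim\mathcal N(0,I_d)$, after lowering $d$ if the covariance is singular. Let $\phi$ be this density, and set
$$R=\sqrt{2\log n},\qquad \xi_s=\frac1{n\phi(x_s)},\qquad \xi=\sum_s\xi_s\delta_{x_s}.$$
The mean of the random measure $\xi$ is Lebesgue measure. Moreover,
$$p_\theta(s)=\frac{\xi_s\,e^{-\|x_s-\theta\|^2/2}}{\int e^{-\|y-\theta\|^2/2}\,d\xi(y)},\qquad \sum_sf(x_s)=n\int f\phi\,d\xi.\tag{B.2}$$
A *cube* is a set $j+[0,1)^d$ with $j\in\mathbb Z^d$. It is *interior* if it lies in the centered ball of radius $R-1$.

**Lemma B.1.** *Under C.1, the following hold w.p.a.1.*

*(a) $\max_s\|x_s\|\le R+1$ and $\xi(\mathbb R^d)\le R^{d+1}$.*

*(b) $1/2\le\xi(D)\le2$ for every interior cube $D$.*

*(c) Fix $\tau<1$. For all $\|z\|\le\tau R$ and all $\Omega$ with $cI\preceq\Omega\preceq CI$, the function $f(y)=e^{-(y-z)^\top\Omega(y-z)/2}$ satisfies $\int(1+\|y-z\|^2)f\,d\xi\le C'$. The cube containing $z$ contributes at least $c'>0$ to $\int f\,d\xi$.*

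*Proof.* We have $n\,\mathbb P(\|x_1\|>R+1)\le CR^de^{-R}$. The ball of radius $R+1$ has expected $\xi$-mass $O(R^d)$, so Markov's inequality completes (a).

For an interior cube, (B.1) gives $\operatorname{Var}\xi(D)\le\varrho\int_D(n\phi)^{-1}\le Ce^{-R}$. Chebyshev's inequality and a union bound over $O(R^d)$ cubes give (b).

For (c), sum over the interior cubes using (b). The remaining mass is at most $R^{d+1}$ and lies at distance at least $(1-\tau)R-1-\sqrt d$ from $z$, so its contribution vanishes. ∎

**Lemma B.2.** *Let $D$ be a box of any orientation with sides at most one. Let $D_\epsilon$, $\epsilon\in\{\pm1\}^d$, be its translates by $\epsilon_j$ side lengths along each axis $j$. If $x_s\in D$, then $\bar p(s)\le e^{2d}\xi_s/\min_\epsilon\xi(D_\epsilon)$.*

*Proof.* Let $y$ be the center of $D$. Given $\theta$, let $\epsilon_j$ be the sign of the $j$-th coordinate of $\theta-y$ in the axes of $D$, with either sign at zero. For $z\in D_\epsilon$ we have $(\theta-y)^\top(z-x_s)\ge0$. Therefore
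$$\|z-\theta\|^2-\|x_s-\theta\|^2=\|z-y\|^2-\|x_s-y\|^2-2(\theta-y)^\top(z-x_s)\le 9d/4.$$
Now restrict the integral in (B.2) to $D_\epsilon$. ∎

### B.1 Proof of Theorem 1

Write $p_i=p_{\theta_i}$. The normalized product of two rows is another softmax row:
$$p_i(s)p_j(s)=\langle p_i,p_j\rangle\,p_{\theta_i+\theta_j}(s)\le\langle p_i,p_j\rangle\,\bar p(s).$$
Multiply by $p_i(s)p_j(s)/\bar p(s)$ and sum over $s$, $i$, and $j$. With $a_s=\sum_ip_i(s)^2$, this gives
$$\sum_s\frac{a_s^2}{\bar p(s)}\le\sum_{i,j}\langle p_i,p_j\rangle^2=\|SS^\top\|_F^2.$$
By the Cauchy–Schwarz inequality, $\|S\|_F^4=(\sum_sa_s)^2\le\kappa\sum_sa_s^2/\bar p(s)$. ∎

### B.2 Proof of Theorem 2

*Part (a).* Put $r_0=1+3\sqrt d$. If $\|x_s\|\le R-r_0$, the cube $D$ containing $x_s$ and all the cubes $D_\epsilon$ are interior. By Lemmas B.1(b) and B.2, the keys in such a cube have total sensitivity at most $4e^{2d}$. These keys therefore contribute $O(R^d)$ to $\kappa$, w.p.a.1.

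By Lemma B.1(a), it remains to treat the shell $R-r_0\le\|y\|\le R+1$. Cover it with $O(R^{d-1})$ balls of radius $r_0+1$ whose centers $z_0$ have norm $R$. Cover each ball with $O(R)$ boxes that have side $1/R$ along $z_0$ and side one in the other directions. It suffices to show that each box contributes $O(1)$ in expectation.

Let $D$ be such a box, with center $y$. For $z$ in $D$ or in any $D_\epsilon$,
$$\|z\|^2-\|y\|^2=2z_0^\top(z-y)+2(y-z_0)^\top(z-y)+\|z-y\|^2=O(1).$$
The weights $\xi_s$ in these boxes are thus comparable. The key counts $N_D$ and $N_{D_\epsilon}$ have means of order $\mu=n\phi(y)/R$ and, by (B.1), variances at most $C\mu$.

Let $\mathcal B$ be the event that some $N_{D_\epsilon}$ is less than half its mean, so that $\mathbb P(\mathcal B)\le C/\mu$. Outside $\mathcal B$, Lemma B.2 bounds the contribution of $D$ by $CN_D/\mu$, which has bounded mean. On $\mathcal B$ the contribution is at most $N_D$, and
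$$\mathbb E[N_D\mathbf 1_{\mathcal B}]\le\mathbb E[N_D]\,\mathbb P(\mathcal B)+\big(\operatorname{Var}(N_D)\,\mathbb P(\mathcal B)\big)^{1/2}\le C.$$

*Part (b).* Let $\Pi(v)=\sum_se^{v^\top x_s}$, which has mean $ne^{\|v\|^2/2}$. For $\|v\|\le R/2$, (B.1) bounds its relative variance by $\varrho e^{\|v\|^2}/n\le\varrho n^{-1/2}$. Thus, w.p.a.1, $\Pi(v)$ is within a factor of two of its mean at all such $v\in\mathbb Z^d$.

Let $\mathcal Q=\{q\in\mathbb Z^d:\|q\|\le R/4\}$. For $q,q'\in\mathcal Q$,
$$\langle p_q,p_{q'}\rangle=\frac{\Pi(q+q')}{\Pi(q)\Pi(q')}\asymp\frac{e^{q^\top q'}}n.$$
Put $\eta=(\sum_{q\in\mathbb Z^d}e^{-\|q\|^2})^{-1}$. Use each nonzero $q\in\mathcal Q$ as a query $\lfloor\eta ne^{-\|q\|^2}\rfloor$ times, and use $q=0$ in the remaining rows. Since $ne^{-\|q\|^2}\ge n^{7/8}$, every $q\in\mathcal Q$ has multiplicity of order $ne^{-\|q\|^2}$. Consequently,
$$\|S\|_F^2\asymp|\mathcal Q|,\qquad\|SS^\top\|_F^2\asymp\sum_{q,q'\in\mathcal Q}e^{-\|q-q'\|^2}\asymp|\mathcal Q|.$$
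Hence $\mathrm{PR}(S)\asymp|\mathcal Q|\asymp R^d$.

*Part (c).* Every half-space $\{y:\theta^\top(y-x_1)\ge0\}$ contains a closed orthant with corner $x_1$. So $\bar p(1)$ is at most the reciprocal of the smallest key count among these $2^d$ orthants. Almost surely, $x_1$ is a Lebesgue point of the density at which the density is positive. Each orthant then has positive probability, and all the counts diverge. Dominated convergence gives $\mathbb E\kappa/n=\mathbb E\bar p(1)\to0$. ∎

### B.3 Proof of Corollary 1

Deleting other keys can only raise a sensitivity, so $\kappa$ is subadditive over blocks. Theorems 1 and 2 then give $\mathrm{PR}(S)=O_P((\log n)^{d/2})$. Part (a) follows from (2.2) and from $\|A_z^\top A_z\|_F^2/N^2\asymp1/\mathrm{PR}(S)$. For (b), the entrywise inequality $0\le c_jS_j\le O$ gives $\|c_jS_j\|_{\mathrm{op}}\le\|O\|_{\mathrm{op}}$. Apply (2.2) to each head and use the triangle inequality. ∎

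### B.4 Reduction of the loading error

From here on, $R=\sqrt{2\log T}$. Let $U$ and $U_\perp$ be orthonormal bases of the column space of $\Lambda^{(A)}$ and of its complement. Define
$$J=\Lambda^{(A)\top}U/\sqrt N,\qquad G=F+eA_zUJ^{-1}/\sqrt N,\qquad E=eA_zU_\perp.$$
Then $ZA_zU=\sqrt N\,GJ$ and $ZA_zU_\perp=E$. The singular values of $J$ are of order one, and $E$ is a standard Gaussian matrix times a matrix whose singular values are of order one. Gaussian tail bounds give, w.p.a.1,
$$\max_t\|G_t-F_t\|\le CR/\sqrt N,\qquad\max_t\|G_t\|\le2R,\qquad\|E\|_{\mathrm{op}}\le C\sqrt N.\tag{B.3}$$

We also use Theorem 1 of Raskutti, Wainwright and Yu (2010). For an $m\times p$ standard Gaussian matrix $X$, it states that $\|Xv\|\ge\sqrt m\|v\|/4-9\sqrt{\log p}\,\|v\|_1$ for all $v$, with probability at least $1-Ce^{-cm}$. Thus, w.p.a.1,
$$\|E^\top v\|\ge c\sqrt N\|v\|-CR\|v\|_1\quad\text{for all }v\in\mathbb R^T.\tag{B.4}$$
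These events do not involve $S$, so the next lemma allows $S$ to depend on the errors.

**Lemma B.3.** *Suppose (B.3)–(B.4) hold. Let $S$ be any $T\times T$ row-stochastic matrix with $g^2:=\|SG\|_F^2\ge cT$, and let $V=S^\top SG$.*

*(a) $\sqrt{\mathcal L}\ge c\|V\|_F/g^2-CR/\sqrt T$.*

*(b) If $\|S\|_{\mathrm{op}}=o(\sigma_k(SG))$, then $\sqrt{\mathcal L}\le C\|V\|_F/\sigma_k(SG)^2$.*

*(c) If a set of dates $\mathcal H$ satisfies $\sum_t\sum_{s\notin\mathcal H}S_{ts}\le g^2/(16R^2)$, then $\|V\|_F/g^2\ge1/(4R\sqrt{|\mathcal H|})$.*

*Proof.* Let $\mathcal M=(SZA_z)^\top SZA_z$. Its off-diagonal block is $\mathcal R=U_\perp^\top\mathcal MU=\sqrt N\,E^\top VJ$.

(a) Since $\widehat P$ commutes with $\mathcal M$,
$$\sqrt2\|\mathcal R\|_F=\|\mathcal M(P-\widehat P)-(P-\widehat P)\mathcal M\|_F\le2\|\mathcal M\|_{\mathrm{op}}\sqrt{2\mathcal L}.$$
Because $\|S\|_{\mathrm{op}}^2\le T$, we have $\|\mathcal M\|_{\mathrm{op}}\le CNg^2$. The map $S^\top$ does not increase $\ell_1$ norms, so each column of $V$ has $\ell_1$ norm at most $\sqrt T\,g$. Applying (B.4) to the column of largest Euclidean norm gives $\|\mathcal R\|_F\ge cN\|V\|_F-CR\sqrt{NT}\,g$. Combine these bounds using $g^2\ge cT$ and $T\le CN$.

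(b) We have $U^\top\mathcal MU\succeq cN\sigma_k(SG)^2I_k$. The $(k+1)$-th eigenvalue of $\mathcal M$ is at most $\|SE\|_{\mathrm{op}}^2\le CN\|S\|_{\mathrm{op}}^2$. The $\sin\Theta$ theorem of Davis and Kahan (1970) bounds $\sqrt{\mathcal L}$ by $\|\mathcal R\|_F$ divided by the gap between these two quantities. Finally, $\|\mathcal R\|_F\le CN\|V\|_F$.

(c) Let $S'$ be $S$ with its columns in $\mathcal H$ set to zero. Then $\|S'G\|_F^2\le4R^2\sum_{t,s}S'_{ts}\le g^2/4$, and so
$$g^2=\sum_{s\in\mathcal H}V_s^\top G_s+\langle SG,S'G\rangle\le2R\sqrt{|\mathcal H|}\,\|V\|_F+g^2/2.\qquad∎$$

### B.5 Proof of Theorem 3

By (B.3), $g^2\ge c_0T/2$ w.p.a.1. Let $\mathcal H=\{s:\bar p(s)\ge1/\ell\}$. Theorem 2(a) gives $|\mathcal H|\le\ell\kappa=O_P(\ell R^d)$.

Every entry in a column outside $\mathcal H$ is below $1/\ell$, so these entries sum to $o_P(T/R^2)$. Parts (a) and (c) of Lemma B.3 then yield
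$$\sqrt{\mathcal L}\ge\frac{c}{R\sqrt{\ell\kappa}}-\frac{CR}{\sqrt T}.$$
The last term is negligible because $\ell R^{d+4}=o(T)$. ∎

### B.6 Proof of Theorem 4

Put $\Sigma=\Lambda^\top\Lambda/\|\Lambda\|_{\mathrm{op}}^2$, so that $\|\Sigma\|_{\mathrm{op}}=1$ and $\Sigma\succeq cI$. W.p.a.1, both $\|\Lambda^\top e_t\|$ and $|e_t^\top e_s-N\sigma^2\mathbf 1\{t=s\}|$ are at most $CR\sqrt N$, uniformly in $t$ and $s$. Hence
$$\frac{Z_t^\top Z_s}{\|\Lambda\|_{\mathrm{op}}^2}=F_t^\top\Sigma F_s+\varsigma\mathbf 1\{t=s\}+O(R^2/\sqrt N),\qquad\varsigma=\frac{N\sigma^2}{\|\Lambda\|_{\mathrm{op}}^2}=O(1).\tag{B.5}$$
We work on the event where (B.3)–(B.5) hold and Lemma B.1 holds for the points $F_1,\dots,F_T$.

#### Parts (a) and (b)

Let $M=b\Sigma$ and $\Gamma=M^2(I+M^2)^{-1}$, and put $a=\|\Gamma\|_{\mathrm{op}}=b^2/(1+b^2)$. Fix $\tau\in(\sqrt a,1)$, with $\tau>b$ if $b<1$. Call row $t$ *regular* if $\|MF_t\|\le\tau R$.

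If $b<1$, all rows are regular. In general, (B.2) bounds the number of irregular rows by
$$n_0\le R^{k+1}T^{1-\tau^2/b^2}\le T^{a-\varepsilon}$$
for some $\varepsilon>0$. These rows contribute at most $2Rn_0$ to $\|V\|_F$.

*Step 1: rows.* By (B.5), the scores differ from $F_t^\top MF_s$ by $O(1)$. For regular $t$, (B.2) and Lemma B.1(c) give
$$S_{ts}\asymp\xi_se^{-\|F_s-MF_t\|^2/2},\qquad(SG)_t=MF_t+O(1).\tag{B.6}$$
Therefore $g^2\le C\sum_t(1+\|F_t\|^2)+4R^2n_0\le CT$.

For a unit vector $v$, consider the cube containing $C_1v$, where $C_1$ is a large constant. It contains at least $cT$ of the $F_t$, and each of them satisfies $v^\top(SG)_t\ge1$. Thus $g^2\asymp\sigma_k(SG)^2\asymp T$.

*Step 2: columns.* Put $z_s=(I+M^2)^{-1}MF_s$ and $w_s=e^{F_s^\top\Gamma F_s/2}$. Completing the square gives
$$\|F_s-My\|^2+\|y\|^2=\|F_s\|^2-F_s^\top\Gamma F_s+(y-z_s)^\top(I+M^2)(y-z_s).$$
We have $\|z_s\|\le(R+1)/2$ and $\|Mz_s\|=\|\Gamma F_s\|\le a(R+1)$. The cube containing $z_s$ therefore holds only regular rows.

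Sum (B.6) over regular $t$, using (B.2), the identity $T\xi_s=(2\pi)^{k/2}e^{\|F_s\|^2/2}$, and Lemma B.1(c). This yields
$$m_s:=\sum_{t\text{ reg}}S_{ts}\asymp w_s,\qquad\sum_{t\text{ reg}}S_{ts}\|F_t-z_s\|\le Cw_s.$$
The regular rows thus contribute $V_s'=m_s\Gamma F_s+O(w_s)$ to row $s$ of $V$. Since $\Gamma\succeq cI$,
$$\|V_s'\|\le C(1+\|F_s\|)w_s,\qquad\text{and}\qquad\|V_s'\|\ge c\|F_s\|w_s\ \text{ whenever }\|F_s\|\ge C.\tag{B.7}$$
For a row-stochastic matrix, $\|S\|_{\mathrm{op}}^2$ is at most the largest column sum. Here this is at most $T^{a+o(1)}=o(T)$. Lemma B.3 now gives
$$c\|V\|_F/T-CR/\sqrt T\le\sqrt{\mathcal L}\le C\|V\|_F/T.\tag{B.8}$$

*Step 3: upper bounds.* If $b<1$, then $a<1/2$, and Lemma B.1(c) gives
$$\|V\|_F^2\le CT\int(1+\|y\|^2)e^{-(1/2-a)\|y\|^2}d\xi(y)\le CT.$$
This proves (a).

If $b\ge1$, then $1\le2a<2$, and
$$\sum_sw_s^2\le\Big(\sum_se^{\|F_s\|^2/2}\Big)^{2a}\le C(TR^{k+1})^{2a}.$$
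So $\|V\|_F^2\le CR^{2k+4}T^{2a}$. Since $2-2a=2/(1+b^2)$, the upper bound in (b) follows from (B.8).

*Step 4: lower bounds.* Let $\omega$ be a leading unit eigenvector of $M$, so that $w_s^2\ge e^{a(\omega^\top F_s)^2}$.

Suppose $b=1$. On each cube meeting the segment from $R\omega/3$ to $R\omega/2$, we have $e^{(\omega^\top y)^2/2}\phi(y)\ge c$. There are at least $cR$ such cubes. By (B.2) and (B.7), $\|V'\|_F^2\ge cTR^3$. The irregular rows are negligible, and (B.8) gives $\mathcal L\ge cR^3/T$.

Suppose $b>1$. Let $\bar\Phi$ be the standard normal tail function. Chebyshev's inequality and (B.1) give, for any unit vector $\omega$,
$$\mathbb P\Big(\max_s\omega^\top F_s<v\Big)\le\frac{\varrho}{T\bar\Phi(v)}.\tag{B.9}$$
Take $v>0$ with $v^2=R^2-(2/a)\log R$. Then $T\bar\Phi(v)\asymp R^{1/a-1}\to\infty$. W.p.a.1, some $s$ has $\|F_s\|\ge R/2$ and $w_s\ge T^a/R$, so $\|V_s'\|\ge cT^a$. This dominates both $Rn_0$ and $R\sqrt T$, and (B.8) completes the proof of (b).

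#### Part (c)

Define
$$h(\omega)=\max_s\omega^\top F_s,\qquad\omega_t=\Sigma F_t/\|\Sigma F_t\|,$$
and let $u$ solve $T\bar\Phi(u)=1$, so that $u=R-o(1)$. Lemma B.1 gives $R-C\le h(\omega)\le R+1$ for every unit vector $\omega$.

Now call row $t$ *regular* if $R^{-1/2}\le\|F_t\|\le R/2$. Markov's inequality bounds the number of irregular rows by $n_0=O_P(TR^{-k/2})$.

*Step 1: rows.* Let $\mathcal C_t=\{s:\omega_t^\top F_s\ge h(\omega_t)-1/R\}$. Take a regular $t$ and any $s\notin\mathcal C_t$ with $s\ne t$. By (B.5), the score of $s$ is below the largest score in row $t$ by at least $cbR^{-3/2}\ge cR^{5/2}$.

The same bound holds for $s=t$. In that case the signal gap is at least $cR^{1/2}$, which absorbs $\varsigma$. Row $t$ therefore puts weight at most $Te^{-cR^{5/2}}\le T^{-2}$ outside $\mathcal C_t$.

Every $s\in\mathcal C_t$ satisfies $\|F_s-R\omega_t\|\le C\sqrt R$, so $(SG)_t=R\omega_t+O(\sqrt R)$ for regular $t$. The law of $\omega_t$ has a density on the sphere that is bounded above and away from zero. By (B.1), $\sum_t\omega_t\omega_t^\top\succeq cTI$ w.p.a.1. Hence $g^2\asymp\sigma_k(SG)^2\asymp TR^2$. Since $\|S\|_{\mathrm{op}}\le\sqrt T$, Lemma B.3(b) applies.

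*Step 2: counts.* Let $\mathcal N$ be a maximal $R^{-2}$-separated subset of the unit sphere, so that $|\mathcal N|\asymp R^{2(k-1)}$. By (B.1) and a union bound, w.p.a.1 every cap of radius $R^{-2}$ centered in $\mathcal N$ contains at most $CT/|\mathcal N|$ of the $\omega_t$. Covering larger caps by these gives
$$\#\{t:\|\omega_t-\omega\|\le r\}\le CTr^{k-1}\quad\text{for all unit }\omega\text{ and all }r\ge R^{-2}.\tag{B.10}$$
Let $\mathcal E$ be the intersection of the events imposed so far in the proof of (c), and write $\mathbb E'[\,\cdot\,]=\mathbb E[\,\cdot\,\mathbf 1_{\mathcal E}]$. Below, $j$ is an integer with $0\le j\le CR$.

The function $\bar\Phi(v)e^{v^2/2}$ is decreasing, so $T\bar\Phi(u-j/R)\ge e^{j/4}$. On $\mathcal E$, the function $h$ is $(R+1)$-Lipschitz. Thus $h(\omega_t)<u-j/R$ forces $h<u-(j-2)/R$ at the nearest point of $\mathcal N$. Applying (B.9) at the points of $\mathcal N$ gives
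$$\mathbb E'\,\#\{t:h(\omega_t)<u-j/R\}\le CTe^{-j/4}.\tag{B.11}$$
Also $\mathbb P(\|F_1\|>r)\asymp r^{k-1}\bar\Phi(r)$ for $r\ge1$, so
$$\mathbb E\,\#\{s:\|F_s\|>u+j/R\}\le CR^{k-1}e^{-j/2}.\tag{B.12}$$

*Step 3: lower bound.* Fix $j$ and let $\mathcal H=\{s:\|F_s\|\ge u-(j+1)/R\}$. The same tail estimate gives $|\mathcal H|=O_P(R^{k-1})$. If $h(\omega_t)\ge u-j/R$, then $\mathcal C_t\subset\mathcal H$.

The total weight outside $\mathcal H$ is therefore at most $n_0+1$ plus the count in (B.11). Recall that $g^2\ge cTR^2$. By Markov's inequality, the condition of Lemma B.3(c) holds with limiting probability at least $1-Ce^{-j/4}$. On that event,
$$\sqrt{\mathcal L}\ge\frac c{R\sqrt{|\mathcal H|}}-\frac{CR}{\sqrt T}.$$
Since $j$ is arbitrary, $1/\mathcal L=O_P(R^{k+1})$.

*Step 4: upper bound.* Let $m$ be the vector of column sums of $S$. Then $\|V\|_F\le2R\|m\|$. By Lemma B.3(b), it suffices to show that $\|m\|=O_P(TR^{-(k-1)/2})$.

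Discard the irregular rows and the entries with $s\notin\mathcal C_t$. This changes $m$ by at most $n_0+1$ in $\ell_1$ norm, which is negligible.

Let $\alpha_t$ be the least integer $j\ge0$ with $h(\omega_t)\ge u-j/R$. Let $\beta_s$ be the least integer $j\ge0$ with $\|F_s\|\le u+j/R$. On $\mathcal E$, both are at most $CR$. Let $m^{(j)}$ be the vector of column sums of the remaining entries with $\max(\alpha_t,\beta_s)=j$.

Each such entry satisfies $\omega_t^\top F_s\ge u-(j+1)/R$ and $\|F_s\|\le u+j/R$. Therefore
$$\big\|\omega_t-F_s/\|F_s\|\big\|^2\le C(j+1)/R^2.$$
By (B.10), every coordinate of $m^{(j)}$ is at most
$$\gamma_j=CT(j+1)^{(k-1)/2}R^{-(k-1)}.$$
Moreover, $\|m^{(0)}\|_1\le T$. For $j\ge1$,
$$\|m^{(j)}\|_1\le\#\{t:\alpha_t=j\}+\gamma_j\,\#\{s:\beta_s=j\}.$$
So (B.11)–(B.12) give $\mathbb E'\|m^{(j)}\|_1\le CTe^{-j/4}$. Since $\|m^{(j)}\|^2\le\gamma_j\|m^{(j)}\|_1$, Jensen's inequality yields
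$$\sum_j\mathbb E'\|m^{(j)}\|\le CTR^{-(k-1)/2}\sum_{j\ge0}(j+1)^{(k-1)/4}e^{-j/8}\le CTR^{-(k-1)/2}.$$
Hence $\mathcal L=O_P(R^{-(k+1)})$, which proves (c). ∎

### B.7 Proof of Remark 2

The preceding proof and (B.3) give $\sigma_k(\chi)\asymp\|\chi\|_F\asymp\sqrt N\,g$. Since $\widehat\chi(I-\widehat P)=0$,
$$\|\widehat\chi-\chi\|_F\ge\|\chi(I-\widehat P)\|_F\ge\sigma_k(\chi)\sqrt{\mathcal L}.$$
For the upper bound, write
$$\widehat\chi-\chi=SZA_z(\widehat P-P)+\sqrt N\,S(G-F)JU^\top.$$
The right side has Frobenius norm at most $C\|\chi\|_F(\sqrt{\mathcal L}+R/\sqrt T)$. In regimes (b) and (c), $R/\sqrt T=o_P(\sqrt{\mathcal L})$. ∎
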